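# A Fully Polynomial Approximation Scheme for Stochastic Games with a Fixed Number of Environments and Common or Unary Transition Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite concurrent zero-sum stochastic games played in one of $k$ environments. The environment is fixed, each player has private information about it, and states and actions are observed. We transform such a game $M$, in time $(|M|/\epsilon\eta)^{\mathrm{poly}(k)}$, into a game with a single environment that has the same value up to $\epsilon$, simultaneously for all parity objectives and all discount factors. Here $\eta$ is the least nonzero difference between the probabilities that two environments give to a transition. Together with a recent algorithm for single-environment games, this gives a fully polynomial additive approximation scheme for every fixed $k$, provided that the transition probabilities are common to all environments or are written in unary.

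## 1 Introduction

*Concurrent stochastic games* describe a controller that faces both chance and an adversary. In every round the two players choose actions simultaneously, and these determine the distribution of the next state. Markov decision processes (MDPs) are the case where the adversary has no choice. When both players know the model, a recent preprint shows that the values of parity and mean-payoff objectives can be approximated in polynomial time [AI26].

**Multiple-Environment Games.** Raskin and Sankur [RS14] introduced multiple-environment MDPs (MEMDPs), in which the transition function is a fixed but unknown member of a finite list. Their aim was a form of partial information that can still be analysed efficiently. For two environments, they solved the qualitative problems in polynomial time, whereas their approximation procedure for the quantitative problem needs double exponential space.

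We ask whether quantitative analysis can be efficient, and we ask it in the presence of an adversary. The adversary may know the environment, or each player may know a different part of it. Actions then reveal information, and a player may release it in arbitrarily small amounts over an arbitrarily long time. If beliefs are rounded to a grid, a small error is made in every round, with no bound on the number of rounds.

**Results.** We show that, for a fixed number of environments, a grid of polynomial size is nevertheless enough. The game reduces, up to an additive error $\epsilon$, to an ordinary concurrent game, in time polynomial in its size, in $1/\epsilon$ and in $1/\eta$. The reduction is valid for reachability, safety and parity objectives, for every discount factor, and for the limit of the discounted values. With [AI26], all these values can be approximated within the same time bound. So can the gap problem of [RS14] be solved, even against an adversary who knows the environment.

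The factor $1/\eta$ is polynomial when probabilities are written in unary. It disappears when the environments differ only in their rewards, which is the classical model of stochastic games with incomplete information on both sides. We do not know whether it can be removed in general. Our algorithms compute values, and we do not address the size of strategies.

**Related Work.** For MEMDPs with any number of environments, the almost-sure and limit-sure problems are PSPACE-complete [VJJ23, CDRS25]. The gap problem is in EXPSPACE, and in PSPACE for unary probabilities, by Bordais and Raskin [BR26]. They also express the worst-case value as an infimum over priors, which we extend to games. Our preprocessing follows these papers and [RS14] in discarding environments that have become unlikely. Stochastic games with several reachability objectives are a special case of our model when the targets are absorbing. Their Pareto frontiers can be approximated by value iteration [CFK+13, ACK+20], without a polynomial bound on the running time.

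Games with incomplete information go back to Aumann and Maschler [AM95] and Mertens and Zamir [MZ71]. The closest work to ours is by Ziliotto [Zil24], who proves that the discounted values converge in *absorbing* games, that is, games with one non-absorbing state. He finds near-optimal strategies whose beliefs have bounded variation and couples them with beliefs on a grid. We follow this plan. He conjectures convergence for a class of games containing ours, and convergence in our class is a by-product of the reduction.

Our main task is to control the variation with any number of states, by a bound *polynomial* in that number. We charge a price for revealing information, differentiate the value with respect to the price, and bound the derivative with a new convex barrier. Several ingredients are classical. The gradient of the value is the state variable of De Meyer's dual game [DM96], and gradients of saddle functions are monotone [Roc70]. The use of the Monge–Ampère equation to bound the time that a martingale spends in a small set comes from Alexandrov and Krylov [Kry80]. Parity values are obtained as iterated limits of discounted values in [AHM03], for one environment.

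## 2 Definitions

We write $\mathcal D(X)$ for the set of probability distributions on $X$. A *concurrent game* is a tuple $(S,A,B,\delta)$ with finite sets of states $S$, of actions $A$ for player Max and $B$ for player Min, and a transition function $\delta:S\times A\times B\to\mathcal D(S)$.

*Histories and Strategies.* A *run* is an element of $(SAB)^\omega$ and a *history* is an element of $(SAB)^*S$. A *strategy* maps histories to distributions on the actions of its player.

*Objectives.* A *parity objective* assigns to each state a priority in $\{0,\dots,m\}$. It pays $1$ to Max if the least priority seen infinitely often is even, and $0$ otherwise. Reachability and safety are special cases, once the target or unsafe states are made absorbing.

A *stopping objective* is a pair $(\lambda,r)$ with $\lambda:S\to(0,1]$ and $r:S\times A\times B\to[0,1]$. After $a$ and $b$ are played at $s$, the play ends with probability $\lambda(s)$, and then pays $r(s,a,b)$. For constant $\lambda$, this is the normalized discounted payoff with discount factor $1-\lambda$. A stopping objective becomes a reachability objective after adding two sinks.

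We use two results on concurrent games. The second comes from a preprint, and is needed only in Section 7.2.

**Theorem 1 ([BK76, MN81]).** *In a concurrent game, the value of $(\lambda,r)$ converges as the constant $\lambda$ tends to $0$. The limit is the value of the mean-payoff objective with reward $r$.*

**Theorem 2 ([AI26]).** *The value of a concurrent game with rational data and a parity or mean-payoff objective can be computed within $\epsilon$ in deterministic time polynomial in the size of the input and in $1/\epsilon$.*

*Notation.* The Euclidean norm is $|\cdot|$, and $\mathbb B(X,R)$ is a closed Euclidean ball. For a symmetric matrix $Q$ we put $Q[X]=X^{\mathsf T}QX$, and $\preceq$ is the semidefinite order. If $\|Q\|\le1$, then
$$|Q[X]-Q[Y]|\le|X-Y|\,(|X|+|Y|).\tag{1}$$

## 3 Multiple-Environment Games

A *multiple-environment game (MEG)* is a tuple $M=(S,A,B,(\delta_e)_{e\in E},\iota,\jmath)$. Each $(S,A,B,\delta_e)$ is a concurrent game, and $\iota:E\to I$ and $\jmath:E\to J$ are onto. We put $k=|E|$.

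In environment $e$, Max is told his *type* $\iota(e)$, and Min is told her type $\jmath(e)$. Strategies are therefore families $\sigma=(\sigma^i)_{i\in I}$ and $\tau=(\tau^j)_{j\in J}$. The reward of a stopping objective may depend on the environment, and is then written $r_e$. For an objective $\Phi$ and weights $\mu\in\mathbb R_{\ge0}^E$, usually a prior distribution, let
$$\mathrm{Val}_\Phi(M,\mu,s)=\sup_\sigma\inf_\tau\sum_e\mu_e\,\mathbb E_{e,s}^{\sigma,\tau}[\Phi].$$
The objective is *determined* if the supremum and infimum can always be exchanged. Stopping objectives are determined [MSZ15], and so are parity objectives (Lemma 15). An MEMDP is a MEG with $|B|=|I|=1$.

**Definition 3.** The *$\epsilon$-gap problem* takes a MEG in which Min knows the environment ($\jmath$ is the identity), a state $s_0$, a parity objective $\Phi$, and thresholds $\alpha\in[0,1]^E$. The answer must be

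- YES if some $\sigma$ satisfies $\mathbb E^{\sigma,\tau}_{e,s_0}[\Phi]\ge\alpha_e$ for all $\tau$ and $e$;
- NO if every $\sigma$ satisfies $\mathbb E^{\sigma,\tau}_{e,s_0}[\Phi]<\alpha_e-\epsilon$ for some $\tau$ and $e$.

Let $\eta$ be the least nonzero number of the form $|\delta_e(s,a,b)(s')-\delta_f(s,a,b)(s')|$, with $\eta=1$ if all $\delta_e$ coincide. Inputs are rational, and $|M|$ is their total size in binary, including the prior, objective and thresholds. We assume that $1/\epsilon$ is an integer greater than $1$.

*Results.* Each of the following takes time $(|M|/\epsilon\eta)^{\mathrm{poly}(k)}$.

(A) One can construct a concurrent game whose values are within $\epsilon$ of those of $M$, for all stopping and parity objectives (Theorems 12 and 16).

(B) Using Theorem 2, one can approximate within $\epsilon$ the value of a stopping or parity objective, and the limit of the discounted values (Theorem 17).

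(C) Using Theorem 2, one can solve the $\epsilon$-gap problem (Theorem 17).

Unless P = NP, the dependence on $1/\epsilon$ cannot be made polylogarithmic, since the gap problem with $\epsilon$ in binary is NP-hard for two environments [RS14]. Neither can the time be polynomial in $k$. To see this, let the environments be the clauses of a formula, let Max choose truth values one by one, and let him reach the target when he satisfies the current environment. Under the uniform prior, the value is $1$ if the formula is satisfiable and at most $1-1/k$ otherwise.

**Preprocessing.** A MEG is in *standard form* if $E=I\times J$, the types are the two coordinates, and all environments have the same transition function. We reach this form by recording rounded likelihoods in the state.

Fix $M$, a prior $\mu$, and a state $s_0$. Let $\theta=\epsilon/2k$, and let $\nu$ be the largest number at most $\theta^3\eta^2/13$ such that $\theta/\nu$ is an integer. For $y\in[0,1]^E$, obtain $[y]$ by setting the coordinates below $\theta$ to zero and rounding the others down to multiples of $\nu$.

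The game $M'$ has states $(s,\ell)$ with $\ell=[\ell]$ and $\|\ell\|_1\le1$. It starts at $(s_0,\ell_0)$, where $\ell_0=[\mu]$. If $\ell\ne0$ and the actions are $a,b$, it moves to $(s',[y])$ with probability $\bar\delta(s')$, where
$$\bar\delta(s')=\frac{\sum_e\ell_e\,\delta_e(s,a,b)(s')}{\|\ell\|_1},\qquad y_e=\frac{\ell_e\,\delta_e(s,a,b)(s')}{\bar\delta(s')}.$$
Note that $\|y\|_1=\|\ell\|_1$ and $\mathbb E y=\ell$. States with $\ell=0$ are absorbing. A stopping objective is transferred by keeping $\lambda$ and setting
$$r'_{ij}((s,\ell),a,b)=\sum_{e:\ \iota(e)=i,\ \jmath(e)=j}\ell_e\,r_e(s,a,b).$$

**Lemma 4.** *The game $M'$ has at most $|S|(k/\epsilon\eta)^{O(k)}$ states, and $\|\ell_0\|_1\ge1-\epsilon$. For every stopping objective, the value $v'$ of $M'$ under the uniform prior on $I\times J$ satisfies $\big|\mathrm{Val}_{\lambda,r}(M,\mu,s_0)-|I||J|v'\big|\le\epsilon$.*

*Proof.* The first two claims are immediate. Fix the strategies and types in $M'$. Call a round *informative* if two environments in the support of $\ell$ differ on the triple $(s,a,b)$ that is played. In the other rounds $\ell$ does not change.

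In an informative round, there are $e$ with $\ell_e\ge\theta$ and $s'$ with $\bar\delta(s')>0$ such that $|\delta_e(s,a,b)(s')-\bar\delta(s')|\ge\eta/2$. Hence $\mathbb E|y_e-\ell_e|\ge\theta\eta/2$, and $\mathbb E|y|^2\ge|\ell|^2+\theta^2\eta^2/4$. Along a run, rounding removes a total mass of at most $1$, so it lowers $|\ell|^2$ by at most $2$ in total. As $|\ell|^2\le1$, the expected number of informative rounds is at most $12/(\theta\eta)^2$. A coordinate is set to zero at most once. Therefore, when the play stops,
$$\mathbb E[\ell_e]\ge\mu_e-\theta-\nu\big(1+12/(\theta\eta)^2\big)\ge\mu_e-2\theta.\tag{2}$$

The vector $\ell$ is a function $\ell(h)$ of the history $h$ of $M$, so the two games have the same strategies. Let $L_e(h)$ and $L'(h)$ be the products of the transition probabilities along $h$, in environment $e$ and in $M'$. By induction, $L'(h)\ell_e(h)\le\mu_eL_e(h)$.

The payoff in $M$ is a sum over $e$ and over the terminal histories $hab$. Each term is the product of $\mu_eL_e(h)$, of the probabilities of the actions and of stopping exactly there, and of the reward $r_e$. Replacing $\mu_eL_e(h)$ by $L'(h)\ell_e(h)$ gives $|I||J|$ times the payoff in $M'$. The difference is nonnegative, and is largest when $r\equiv1$. In that case it is at most $2k\theta=\epsilon$, by (2) applied for each $e$ with the types $\iota(e),\jmath(e)$. ∎

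**Overview.** Section 4 constructs the convex barrier and does not involve games. Section 5 uses it to show that an inverse polynomial price on revealing information hardly changes the value. Section 6 spends this price on rounding errors and obtains the reduction. Section 7 treats parity objectives and gives the algorithms.

## 4 Convex Barriers

Suppose that a quadratic form $Q$ is almost nonpositive on all chords of a set $\Gamma$. We show that some convex function with small slope has Hessian at least $Q$ on $\Gamma$. Consequently, a martingale can spend little variance near $\Gamma$ on short steps in directions where $Q$ is positive. Convex functions can be added, so $n$ such sets cost only a factor $n$ in the slope. This is the source of our polynomial bound.

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $Q$ be a symmetric $d\times d$ matrix with $\|Q\|\le1$, and let $0<\gamma\le1/2$. Let $\Gamma\subseteq\mathbb B(0,d)$ satisfy*
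$$Q[X-Y]\le\beta:=(\gamma\,2^{-d^2})^{C_0d}\qquad\text{for all }X,Y\in\Gamma.$$
*Then there is a convex $C^2$ function $\Psi:\mathbb R^d\to\mathbb R$ with $|\nabla\Psi|\le\gamma$ on $\mathbb B(0,d)$ and $\nabla^2\Psi\succeq Q$ on $\Gamma$.*

We need the following consequence of the existence of optimal transport maps.

**Lemma 6 ([Bre91], [McC97, Theorem 4.4]).** *Let $\Omega\subset\mathbb R^m$ be bounded, open and nonempty, and let $C$ be a closed cube. There is a convex $f:\mathbb R^m\to\mathbb R$ with $\nabla f\in C$ almost everywhere, whose pointwise Hessian has determinant $\mathrm{vol}(C)/\mathrm{vol}(\Omega)$ almost everywhere on $\Omega$.*

Recall that the distributional Hessian of a convex function is a positive semidefinite measure, and that the pointwise Hessian is the density of its absolutely continuous part.

*Proof of Theorem 5.* Let $G$ be a field of positive semidefinite matrices on $\mathbb R^d$, and let $\Gamma'\subseteq Z$. Say that $G$ *reaches level $\theta$ on $\Gamma'$ within $Z$* if some $C^2$ function $\varphi$ with support in $Z$ satisfies
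$$G+\nabla^2\varphi\succeq0\ \text{ everywhere},\qquad G+\nabla^2\varphi\succeq\theta Q\ \text{ on }\Gamma'.$$
Such functions can be *glued*. Suppose that $G$ reaches level $\theta$ on $\Gamma_a$ within $Z_a$ for finitely many $a$, and that no point lies in more than $b$ of the sets $Z_a$. Then $b^{-1}\sum_a\varphi_a$ shows that $G$ reaches level $\theta/b$ on $\bigcup\Gamma_a$ within $\bigcup Z_a$.

The proof will produce a number $K=2^{O(d)}$, at least $2$, that depends only on $d$. Put
$$N=9d+1,\qquad t=(d+1)K^N/\gamma,\qquad\Lambda=t^8,\qquad R_l=(6\Lambda)^{l-N}.$$
For $C_0$ large enough, $\beta\le R_0^2$. For a symmetric matrix $H$ with $\mathrm{Id}\preceq H\preceq\Lambda\,\mathrm{Id}$, define
$$\mathrm{index}(H)=\#\{\text{eigenvalues of }H\text{ below }\Lambda\}+\log_t(\Lambda^d/\det H)\ \in[0,9d],$$
where eigenvalues are counted with multiplicity.

*Claim.* For $0\le l\le N$, if $\mathrm{index}(H)<l$ and $\Gamma'\subseteq\Gamma$, then the constant field $H$ reaches level $t/K^l$ on $\Gamma'$ within the closed $R_l$-neighbourhood of $\Gamma'$.

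The claim implies the theorem. Take $l=N$, $H=\mathrm{Id}$ and $\Gamma'=\Gamma$. The function $F=|X|^2/2+\varphi$ is convex and equals $|X|^2/2$ outside $\mathbb B(0,d+1)$. Its derivative along each line is monotone, so $|\nabla F|\le d+1$ on this ball. Then $\Psi=(K^N/t)F$ is as required.

The claim is vacuous for $l=0$. Let $l\ge1$. If $H\succeq tQ$, take $\varphi=0$. Assume otherwise. Write $|X|_H=H[X]^{1/2}$, and put $R=R_l/3$ and $\varrho=R/t^4$. We first treat the case where $\Gamma'$ lies in an $H$-ball of radius $R$, whose centre we take as the origin.

**The set is thin.** Let $U$ be the span of the eigenvectors of $H$ with eigenvalue below $\Lambda$. Let $m=\dim U$, and let $\Pi$ be the orthogonal projection onto $U$, which is also $H$-orthogonal. We have $|X-\Pi X|\le|X|_H/t^4$ for all $X$.

Some $X$ with $|X|_H=1$ has $Q[X]>1/t$. By (1), $Q[\Pi X]\ge1/t-2/t^4\ge1/(2t)$. Normalizing, we obtain $\xi\in U$ with $|\xi|_H=1$ and $Q[\xi]\ge1/(2t)$.

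Let $\Omega\subset U$ be the open $\varrho$-neighbourhood of $\Pi\Gamma'$ for the norm $|\cdot|_H$. It lies in the $H$-ball of radius $2R$, and each of its points is within Euclidean distance $2\varrho$ of a point of $\Gamma'$. By (1), all $Y,Y'\in\Omega$ satisfy
$$Q[Y-Y']\le\beta+24R\varrho\le25R^2/t^4.$$
If $Y-Y'=x\xi$, this gives $x^2\le50R^2/t^3$, and so $|x|\le4R/t$, because $t\ge4$. In $H$-orthonormal coordinates on $U$, it follows that $\mathrm{vol}(\Omega)\le(4R)^m/t$.

**Raising the determinant.** In this paragraph we use $H$-orthonormal coordinates adapted to $U\oplus U^\perp$. Apply Lemma 6 to $\Omega$ and $[-2R,2R]^m$. We get a convex, $2R\sqrt d$-Lipschitz function $f$ on $U$, with $\det\nabla^2f\ge t$ almost everywhere on $\Omega$.

For $X\in\Gamma'$, let $P_X$ be the average of $\nabla^2f$ over the ball of radius $\varrho$ around $\Pi X$. Since $\det^{1/m}$ is concave on positive semidefinite matrices, $\det P_X\ge t$.

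Take a smooth function with values in $[0,1]$, equal to $1$ on the ball of radius $2\varrho$ and supported in the ball of radius $3\varrho$, and normalize its integral to $1$. Let $\bar f$ be its convolution with $f$, shifted so that $\bar f(0)=0$. Then $\bar f$ is convex, and $\nabla^2\bar f\succeq3^{-d}P_X$ within distance $\varrho$ of $\Pi X$.

Let $\vartheta\ge0$ be a smooth radial cutoff on $\mathbb R^d$, equal to $1$ up to radius $2R$ and supported within radius $3R$, with $|\nabla\vartheta|=O(1/R)$ and $\|\nabla^2\vartheta\|=O(1/R^2)$. On its support, $|\bar f\circ\Pi|\le6R^2\sqrt d$. The product rule gives
$$\nabla^2\big(\vartheta\cdot(\bar f\circ\Pi)\big)\succeq\vartheta\,\nabla^2(\bar f\circ\Pi)-C\sqrt d\,H$$
for an absolute constant $C\ge1$. Put $\varphi_0=\vartheta\cdot(\bar f\circ\Pi)/(2C\sqrt d)$ and $G=H+\nabla^2\varphi_0$. Then $G\succeq H/2$ everywhere. Extend $P_X$ by zero on $U^\perp$, and let $K'=2C\sqrt d\,3^d$. We obtain
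$$G\succeq(H+P_X)/K'\quad\text{on the $H$-ball of radius $\varrho$ around }X.\tag{3}$$

**The index drops.** Return to the original coordinates. The matrix $H+P_X$ is block diagonal for $U\oplus U^\perp$, and its determinant is at least $t\det H$. Obtain $H_X$ from it by lowering to $\Lambda$ all eigenvalues that exceed $\Lambda$. The ordered eigenvalues of $H_X$ are at least those of $H$, so neither term of the index increases.

If the block on $U$ has an eigenvalue at least $\Lambda$, the first term drops by at least one. Otherwise $H_X=H+P_X$, and the second term drops by at least one. Hence $\mathrm{index}(H_X)<l-1$.

**Gluing.** The ball in (3) contains $\mathbb B(X,R/\Lambda)=\mathbb B(X,2R_{l-1})$. Choose a maximal $R_{l-1}$-separated family $(X_a)$ in $\Gamma'$. Apply the induction hypothesis to $H_{X_a}$ and $\Gamma'\cap\mathbb B(X_a,R_{l-1})$, and divide the resulting function by $K'$. By (3), $G$ reaches level $t/(K^{l-1}K')$ on this set within $\mathbb B(X_a,2R_{l-1})$.

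No point lies in more than $5^d$ of these balls. Gluing and adding $\varphi_0$, we find that $H$ reaches level $t/(K^{l-1}K'5^d)$ on $\Gamma'$ within the $H$-ball of radius $3R$.

Finally, cover an arbitrary $\Gamma'$ by the $H$-balls of radius $R$ around a maximal subset that is $R$-separated for $|\cdot|_H$. The tripled balls lie in the $R_l$-neighbourhood of $\Gamma'$, and no point lies in more than $7^d$ of them. Gluing again proves the claim with $K=35^dK'$. ∎

## 5 The Price of Revelation

Fix a MEG in standard form with $n$ states and transition function $\delta$, and a stopping objective $(\lambda,r)$. Put $\lambda_{\min}=\min_s\lambda(s)$ and $d=2(|I|+|J|)$.

### 5.1 The Belief Game

Let $p\in\mathcal D(I)$ and $q\in\mathcal D(J)$ be beliefs on the two types. A *splitting* of $p$ is a distribution $\pi$ of pairs $(a,p')\in A\times\mathcal D(I)$ with $\mathbb Ep'=p$. A splitting $\rho$ of $q$ is defined likewise on $B\times\mathcal D(J)$. For a function $f$ of $(p,q,s)$, put
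$$G_f(s,a,p',b,q')=\lambda(s)\sum_{i,j}p'_iq'_j\,r_{ij}(s,a,b)+(1-\lambda(s))\sum_{s'}\delta(s,a,b)(s')\,f(p',q',s').$$

We make Max pay $c\|p'-p\|_1$ in each round, where $c\in[0,1]$. In order to differentiate, we also introduce a smoothing parameter $\kappa\in[0,\lambda_{\min}]$. Let
$$\psi(p,p')=\sum_i\sqrt{\kappa^2p_i^2+(p_i'-p_i)^2},$$
which lies between $\|p'-p\|_1$ and $\|p'-p\|_1+\kappa$. The *perturbation* of $(p',q')$ is the random point $(p'',q'')=(1-\kappa)(p',q')+\kappa Z$, with $Z$ uniform on $\mathcal D(I)\times\mathcal D(J)$. Let $f^\kappa(p',q',s)=\mathbb Ef(p'',q'',s)$. Consider the equation
$$f(p,q,s)=\max_\pi\min_\rho\ \mathbb E_{\pi\otimes\rho}\big[G_{f^\kappa}(s,a,p',b,q')-c\,\psi(p,p')\big],\tag{4}$$
where $\pi$ and $\rho$ range over the splittings of $p$ and $q$. For continuous $f$, the right-hand side has a saddle point by the minimax theorem.

**Lemma 7.** *Equation (4) has a unique continuous solution $V_c^\kappa$. It takes values in $[-1,1]$, is $\frac12$-Lipschitz in $p$ and in $q$ for $\|\cdot\|_1$, and is $(3/\lambda_{\min})$-Lipschitz in $c$. As $\kappa\to0$, it converges uniformly to $V_c:=V_c^0$. Moreover, $V_0(p,q,s)$ is the value of the game under the prior $p\otimes q$.*

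*Proof.* We use a standard way of transporting splittings (see [Lar04]). A maximal coupling of $p$ and $\tilde p$ gives a column-stochastic matrix $T$ with $Tp=\tilde p$. The map $p'\mapsto Tp'$ turns any splitting of $p$ into a splitting of $\tilde p$, and
$$\mathbb E\|Tp'-p'\|_1\le\|p-\tilde p\|_1.\tag{5}$$
Also $\psi(Tp,Tp')\le\psi(p,p')$, by the triangle inequality in $\mathbb R^2$. Hence the right-hand side of (4) preserves the functions that are $\frac12$-Lipschitz in $p$ and in $q$. It is a contraction with factor $1-\lambda_{\min}$, which gives existence, uniqueness, and the dependence on $c$ and $\kappa$. The solution is at most $1$, and the choice $p'=p$ shows that it is at least $-\kappa/\lambda_{\min}$.

The value of the game is concave in $p$ and convex in $q$. It satisfies (4) with $c=\kappa=0$ when each action is required to come with a single posterior. This is the classical recursive formula ([MSZ15], [Zil24, Proposition 2.1]). It is stated there for constant $\lambda$; our case reduces to the constant $\lambda_{\min}$ by sending the excess stopping probability to absorbing states that remember $(s,a,b)$. By concavity and convexity, neither player loses by replacing the posterior with its conditional mean given the action. So the value satisfies (4) itself. ∎

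### 5.2 One Round of Optimal Play

The next lemma is a form of Mills' theorem on the derivative of a value [Mil56].

**Lemma 8.** *Let $L(x,y;\theta)$ be continuous, and affine in each of $x$ and $y$, which range over compact convex metrizable sets. Suppose that $L$ is differentiable in $\theta\in\mathbb R^m$ at $\theta_0$, uniformly in $(x,y)$, with gradient $L'(x,y)$. If $v(\theta)=\max_x\min_yL$ is differentiable at $\theta_0$, then $\nabla v(\theta_0)=L'(x,y)$ for some saddle point $(x,y)$ at $\theta_0$.*

*Proof.* Fix an optimal $x$ at $\theta_0$ and a direction $h$. For $t>0$, let $y_t$ be optimal at $\theta_0+th$. Then
$$v(\theta_0+th)\ge L(x,y_t;\theta_0+th)\ge v(\theta_0)+t\,h\cdot L'(x,y_t)-o(t).$$
A limit point $y$ of $y_t$ is optimal at $\theta_0$, and satisfies $h\cdot\nabla v(\theta_0)\ge h\cdot L'(x,y)$. So no hyperplane strictly separates $\nabla v(\theta_0)$ from the compact convex set $\{L'(x,y):y\text{ optimal}\}$. ∎

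Fix $\kappa>0$. By the theorems of Rademacher and Fubini, almost every $c\in(0,1)$ is such that the maps $(p,q,c)\mapsto V_c^\kappa(p,q,s)$ are differentiable at $(p,q,c)$ for almost all $(p,q)$. Fix such a $c$, and write $V=V_c^\kappa$.

Call $(p,q,s)$ *regular* if $p$ and $q$ have full support and the map for $s$ is differentiable at $(p,q,c)$. At a regular point, put $u=-c\,\partial_cV$, and define $z\in\mathbb R^I$ and $w\in\mathbb R^J$ by
$$z\cdot\tilde p=V+\nabla_pV\cdot(\tilde p-p),\qquad w\cdot\tilde q=V+\nabla_qV\cdot(\tilde q-q)$$
for all beliefs $\tilde p,\tilde q$. By Lemma 7, the vector $X=(p,q,z,w)$ belongs to
$$\mathcal X=\mathcal D(I)\times\mathcal D(J)\times[-2,2]^I\times[-2,2]^J\subset\mathbb B(0,d-\tfrac12).$$
Let $\Gamma_s$ be the set of these vectors for the state $s$. Define $Q[X]=p\cdot z-q\cdot w$, so that $\|Q\|=\frac12$.

Given splittings $\pi,\rho$ at a regular point, a *round* is the following experiment. Draw $(a,p')$ and $(b,q')$ independently.

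- With probability $\lambda(s)$, stop. Put $z'_i=\sum_jq'_jr_{ij}(s,a,b)$, $w'_j=\sum_ip'_ir_{ij}(s,a,b)$, and $u'=0$.
- Otherwise, draw the next state $s'$ and the perturbation $(p'',q'')$. Let $z',w',u'$ be the data of $(p'',q'',s')$, which is almost surely regular.

Write $\Delta=(\Delta p,\Delta q,\Delta z,\Delta w)=(p',q',z',w')-X$. From now on, the constants in $O(\kappa)$ depend only on $d$.

**Lemma 9.** *We have $Q[X-\tilde X]\le14c$ for all $X,\tilde X\in\Gamma_s$. Moreover, at each regular point there are splittings, and a function $\xi$ of $p'$ with values in $[-1,1]^I$ and $\xi\cdot\Delta p\ge\|\Delta p\|_1-\kappa$, such that:*

1. $u\le c\,\mathbb E\|\Delta p\|_1+\mathbb Eu'+\kappa$;
2. $\mathbb E[\Delta p\cdot\Delta z\mid a,p']\ge c\,\Delta p\cdot(\xi-\mathbb E\xi)-O(\kappa)$;
3. $\mathbb E[\Delta q\cdot\Delta w\mid b,q']\le O(\kappa)$;
4. $\mathbb E\Delta z\le O(\kappa)$ *and* $\mathbb E\Delta w\ge-O(\kappa)$ *in every coordinate.*

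*Proof.* Write $G$ for $G_{V^\kappa}$, where $V^\kappa$ is the smoothing of $V$. We remove the constraints on the means by using multipliers. Let Max choose an arbitrary distribution $\pi$ and $\omega\in[-2,2]^J$. Let Min choose an arbitrary $\rho$ and $\zeta\in[-2,2]^I$. The payoff is
$$L=\mathbb E[G-c\psi]-\zeta\cdot(\mathbb Ep'-p)-\omega\cdot(\mathbb Eq'-q).$$
At a saddle point, the second term equals $-2\|\mathbb Ep'-p\|_1$. The integrand $G-c\psi$ is $\frac32$-Lipschitz in $p'$. If $\mathbb Ep'\neq p$, then by (5) Max would gain by transporting $\pi$ to a splitting of $p$. Thus $\mathbb Ep'=p$, and likewise $\mathbb Eq'=q$. So the value of $L$ is $V$.

Apply Lemma 8 with the parameter $(p,q,c)$, and take the saddle point that it provides. The derivative in $c$ of the smoothed function is uniform in $(p',q')$, because the difference quotients of $V$ converge in $L^1$ and the perturbation has bounded density.

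Let $\xi=\nabla_{p'}\psi(p,p')$. By convexity, $\xi\cdot\Delta p\ge\psi-\kappa$. Also $\nabla_p\psi$ differs from $-\xi$ by at most $\kappa$ in each coordinate. Lemma 8 gives $u=c\,\mathbb E\psi+\mathbb Eu'$, which proves item 1. It also gives, as linear forms on vectors with zero sum,
$$z=\zeta-c\,\mathbb E\nabla_p\psi=\zeta+c\,\mathbb E\xi+O(\kappa),\qquad w=\omega.\tag{6}$$

By optimality, for all $(a,p')$ and all $(b,q')$,
$$\mathbb E_\rho G-c\psi(p,p')-\zeta\cdot(p'-p)\ \le\ V\ \le\ \mathbb E_\pi[G-c\psi]-\omega\cdot(q'-q).\tag{7}$$
The left inequality is an equality $\pi$-almost surely, and the right one $\rho$-almost surely.

Integrate the left inequality against any splitting of $\tilde p$, and the right one against any splitting of $\tilde q$. Using (6) and $0\le\psi\le3$, we get
$$V(\tilde p,q,s)\le z\cdot\tilde p+7c,\qquad V(p,\tilde q,s)\ge w\cdot\tilde q.$$
Now let $\tilde X\in\Gamma_s$. Since $z\cdot p=w\cdot q$ and $\tilde z\cdot\tilde p=\tilde w\cdot\tilde q$, these inequalities at $X$ and at $\tilde X$ give
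$$Q[X-\tilde X]=(\tilde w\cdot q-z\cdot\tilde p)+(w\cdot\tilde q-\tilde z\cdot p)\le14c.$$

Next, differentiate (7) at a point of equality, in the direction of any $\tilde p$ or $\tilde q$. The derivative of $\mathbb E_\rho G$ in the direction $\tilde p-p'$ is $(\tilde p-p')\cdot\mathbb E[z'\mid a,p']+O(\kappa)$, and similarly for Min. With (6), we obtain almost surely
$$(\tilde p-p')\cdot\big(\mathbb E[\Delta z\mid a,p']-c(\xi-\mathbb E\xi)\big)\le O(\kappa),\qquad(\tilde q-q')\cdot\mathbb E[\Delta w\mid b,q']\ge-O(\kappa).\tag{8}$$
The choices $\tilde p=p$ and $\tilde q=q$ give items 2 and 3.

Both $\mathbb E[p'\cdot z']$ and $\mathbb E[q'\cdot w']$ equal $\mathbb EG+O(\kappa)$, and $\mathbb EG=V+c\,\mathbb E\psi$. So both $\mathbb E[p'\cdot\Delta z]$ and $\mathbb E[q'\cdot\Delta w]$ equal $c\,\mathbb E\psi+O(\kappa)$. Take for $\tilde p$ and $\tilde q$ the vertices $i$ and $j$, and take expectations in (8). This gives
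$$\mathbb E\Delta z_i\le c\,\mathbb E[\psi-\xi\cdot\Delta p]+O(\kappa)\le O(\kappa),\qquad\mathbb E\Delta w_j\ge c\,\mathbb E\psi-O(\kappa),$$
which proves item 4. ∎

### 5.3 A Polynomial Bound

By Lemma 9, the price paid in a round is essentially at most $\mathbb EQ[\Delta]$. On the other hand, $X$ is almost a martingale, and it stays on $n$ sets whose chords are almost nonpositive for $Q$. The barrier turns this into a bound on the total price.

**Theorem 10.** *There is an absolute integer constant $C$ such that $V_c\ge V_0-\epsilon$ for $c=\big(\epsilon/(n2^{d^2})\big)^{Cd}$, whatever the transition function and the stopping objective.*

*Proof.* Keep the setting of Section 5.2. Let $0<\gamma\le1/2$. Let $\beta$ be the bound of Theorem 5 for the slope $\gamma/n$, and put $R=\beta/(16d)$. Assume that
$$c\le\gamma^3R/d.\tag{9}$$
By Lemma 9 and (1), the form $2Q$ is at most $28c+8dR\le\beta$ on all chords of the $R$-neighbourhood of $\Gamma_s$. Apply Theorem 5 to each of these $n$ neighbourhoods, and let $\Psi$ be the sum of the barriers. It is convex, and $|\nabla\Psi|\le\gamma$ on $\mathcal X$. By Taylor's formula, for $X\in\bigcup_s\Gamma_s$,
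$$\Psi(X+\Delta)-\Psi(X)-\nabla\Psi(X)\cdot\Delta\ \ge\ Q^*(\Delta):=\max(Q[\Delta],0)\,\mathbf 1_{|\Delta|\le R}.\tag{10}$$

**The price of one round.** Take a round given by Lemma 9, and put $t^2=\mathbb E|\Delta|^2$. We show that
$$c\,\mathbb E\|\Delta p\|_1\le\mathbb EQ^*(\Delta)+5\gamma t^2+O(\kappa).\tag{11}$$
If $t\ge\gamma^2R$, the left side is at most $c\sqrt d\,t\le\gamma t^2$, by (9).

Suppose that $t<\gamma^2R$. Let $\chi_1$ and $\chi_2$ be the indicators of $|\Delta p|\le\gamma R$ and $|\Delta q|\le\gamma R$. Since $\mathbb E\Delta p=0$, item 2 gives
$$\mathbb E[\chi_1\,\Delta p\cdot\Delta z]\ge c\,\mathbb E\|\Delta p\|_1-2c\,\mathbb E\big[(1-\chi_1)\|\Delta p\|_1\big]-O(\kappa).$$
The middle term is at most $2c\sqrt d\,t^2/(\gamma R)\le\gamma t^2$ in absolute value. Item 3 gives $\mathbb E[\chi_2\,\Delta q\cdot\Delta w]\le O(\kappa)$.

Since $\Delta p$ and $\Delta q$ are independent, the inequalities of Cauchy–Schwarz and Markov give
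$$\mathbb E\big[(1-\chi_2)|\Delta p||\Delta z|\big]\le\big(\mathbb E|\Delta p|^2\ \mathbb P[\chi_2=0]\big)^{1/2}\,t\le\frac{t^3}{\gamma R}\le\gamma t^2.$$
The same bound holds for $\mathbb E[(1-\chi_1)|\Delta q||\Delta w|]$. Altogether,
$$c\,\mathbb E\|\Delta p\|_1\le\mathbb E\big[\chi_1\chi_2\,Q[\Delta]\big]+3\gamma t^2+O(\kappa).$$
If $\chi_1\chi_2=1$ and $|\Delta|>R$, then $Q[\Delta]\le2\gamma R|\Delta|\le2\gamma|\Delta|^2$. This proves (11).

**The total price.** Let $X_*$ have its $p$- and $q$-coordinates equal to $0$, its $z$-coordinates equal to $3$, and its $w$-coordinates equal to $-3$. Put
$$F(X)=\Psi(X)+5\gamma|X-X_*|^2.$$
On $\mathcal X$, the function $F$ varies by at most $70d\gamma$. It decreases in each $z_i$ and increases in each $w_j$. By item 4 and $\mathbb E\Delta p=\mathbb E\Delta q=0$, we have $\nabla F(X)\cdot\mathbb E\Delta\ge-O(\kappa)$. Item 1, (10) and (11) therefore give
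$$u+F(X)\le\mathbb E[u'+F(X+\Delta)]+O(\kappa).$$

Let $\Theta$ be the supremum of $u+F(X)$ over the regular points; it is finite by Lemma 7. If the round stops, then $u'+F(X+\Delta)\le\max_{\mathcal X}F$. Otherwise it is at most $\Theta+O(\kappa)$, since the perturbation moves the beliefs by $O(\kappa)$. Hence $\Theta\le\max_{\mathcal X}F+O(\kappa/\lambda_{\min})$. At every regular point, it follows that
$$-c\,\partial_cV=u\le70d\gamma+O(\kappa/\lambda_{\min}).\tag{12}$$

**Integration.** For a suitable absolute constant $C_1$, condition (9) holds with $\gamma=n2^{d^2}c^{1/(C_1d)}$, as long as this number is at most $1/2$. Divide (12) by $c$ and integrate over an interval $[c_1,c]$ with $c_1>0$. By Fubini's theorem this is valid for almost all $(p,q)$, and the resulting bound extends to all $(p,q)$ by continuity. Let $\kappa\to0$, and then $c_1\to0$. We obtain
$$V_0-V_c\le70\,C_1d^2\,n2^{d^2}c^{1/(C_1d)}.$$
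This is at most $\epsilon$ for the stated $c$, if $C$ is large enough. ∎

## 6 Stopping Objectives

### 6.1 Beliefs on a Grid

Keep the game of Section 5 and the number $c$ of Theorem 10. Let $\nu$ be the largest number at most $c\epsilon^2/d^2$ such that $1/\nu$ is a multiple of $|I||J|$. A *grid belief* is one whose coordinates are multiples of $\nu$. The uniform beliefs $p_0,q_0$ are grid beliefs.

Let $W$ be the solution of (4) with $c=\kappa=0$, when all beliefs and posteriors are restricted to the grid. The splittings of a grid belief then form a polytope. Thus $W$ is the value of a finite concurrent game, the *grid game*, whose actions are the vertices of these polytopes.

**Lemma 11.** *For every state $s$, we have $|V_0(p_0,q_0,s)-W(p_0,q_0,s)|\le3\epsilon$.*

*Proof.* For $p\in\mathcal D(I)$, put $\hat p=(1-\epsilon)p+\epsilon p_0$. Let $L=d^2/\epsilon^2$. Let $\Theta$ be the maximum of
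$$V_c(p,q,s)-W(x,q,s)-L|x-\hat p|^2$$
over all $p$ and $s$ and all grid beliefs $x,q$. We show that $\Theta\le2\epsilon$. Suppose that $\Theta>0$, and take a maximizer. Then $|x-\hat p|\le\epsilon/d$.

Draw $(a,p')$ from an optimal splitting for $V_c$ at $(p,q,s)$, and put
$$y=x+(1-\epsilon)(p'-p)=\hat p'+(x-\hat p).$$
All coordinates of $\hat p'$ are at least $\epsilon/d$, so $y\in\mathcal D(I)$.

We round $y$ at random. Divide $[0,1)$ into consecutive intervals of lengths $y_i$. Let $x'_i$ be $\nu$ times the number of points that a uniformly shifted copy of $\nu\mathbb Z$ has in the $i$-th interval. Then $x'$ is a grid belief with mean $y$, and $x'_i$ is one of the two multiples of $\nu$ adjacent to $y_i$. Its variance is at most $\nu\,\mathrm{dist}(y_i,\nu\mathbb Z)\le\nu|p'_i-p_i|$. So $(a,x')$ is a splitting of $x$, and since $L\nu\le c$,
$$L\,\mathbb E|x'-\hat p'|^2\le L|x-\hat p|^2+c\,\mathbb E\|p'-p\|_1.$$

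Draw $(b,q')$ independently from an optimal splitting for Min in the grid game at $(x,q,s)$. The equations for $V_c$ and $W$ give
$$\Theta\le\mathbb E\big[G_{V_c}(s,a,p',b,q')-G_W(s,a,x',b,q')-L|x'-\hat p'|^2\big].$$
The rewards at $p'$ and at $x'$ differ by at most $\epsilon+\frac{\sqrt d}2|x'-\hat p'|$, which is at most $2\epsilon+L|x'-\hat p'|^2$. Hence $\Theta\le2\epsilon\lambda(s)+(1-\lambda(s))\Theta$, that is, $\Theta\le2\epsilon$.

Take $p=x=p_0$ and $q=q_0$. With Theorem 10, we get $W\ge V_0-3\epsilon$ at the uniform beliefs. The other inequality follows by exchanging the players and replacing $r$ by $1-r$. ∎

### 6.2 Reduction to One Environment

**Theorem 12.** *Given a MEG $M$, a prior $\mu$, a state $s_0$, and $\epsilon$, one can compute in time $(|M|/\epsilon\eta)^{\mathrm{poly}(k)}$ a concurrent game $\hat M$ with an initial state $\hat s_0$. It has a sink $\bot$, and its other states are labelled by states of $M$. From rewards $(r_e)$, one can compute within the same time a reward $\hat r$, equal to $0$ at $\bot$, such that*
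$$\big|\mathrm{Val}_{\lambda,r}(M,\mu,s_0)-\mathrm{Val}_{\lambda,\hat r}(\hat M,\hat s_0)\big|\le\epsilon\qquad\text{for all }\lambda:S\to(0,1].$$
*In $\hat M$, the stopping probability is read from the label, and is arbitrary at $\bot$. If $r$ depends only on the state, then $\hat r$ is also read from the label.*

*Proof.* Construct $M'$ by Lemma 4, and then its grid game for the precision $\epsilon/k^2$. The states of the grid game are tuples $x=(p,q,s,\ell)$, which we label by $s$. Its initial state is $\hat s_0=(p_0,q_0,s_0,\ell_0)$. Let $\delta^\circ$ and $r^\circ$ be its transition function and reward. Neither depends on $\lambda$, and $\delta^\circ$ does not depend on $r$. By Lemmas 4, 7 and 11, the value of $M$ is within $4\epsilon$ of $|I||J|\,W(\hat s_0)$.

It remains to normalize. Put
$$\mathrm{wt}(x)=\sum_e\ell_e\,p_{\iota(e)}\,q_{\jmath(e)}.$$
The two splittings are independent, and given their outcomes the expectation of the next $\ell$ is at most the current one. Therefore
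$$\sum_{x'}\delta^\circ(x,\pi,\rho)(x')\,\mathrm{wt}(x')\le\mathrm{wt}(x),\qquad0\le r^\circ(x,\pi,\rho)\le\mathrm{wt}(x).$$
If $r$ depends only on the state, then $r^\circ(x,\pi,\rho)=r(s)\,\mathrm{wt}(x)$.

Let $\hat M$ consist of $\bot$ and the states of positive weight. It moves from $x$ to $x'$ with probability $\delta^\circ(x,\pi,\rho)(x')\,\mathrm{wt}(x')/\mathrm{wt}(x)$, and to $\bot$ with the remaining probability. Put $\hat r=r^\circ/\mathrm{wt}$.

The value of $\hat M$ multiplied by $\mathrm{wt}$, and extended by zero, satisfies the equation that defines $W$. So it equals $W$. Since $|I||J|\,\mathrm{wt}(\hat s_0)=\|\ell_0\|_1\in[1-\epsilon,1]$, the total error is at most $5\epsilon$. We run the construction with $\epsilon/5$.

For the size, $M'$ has $n\le|S|(k/\epsilon\eta)^{O(k)}$ states, and $d\le4k$. The mesh of Section 6.1 thus satisfies $1/\nu\le(n2^{d^2}k^2/\epsilon)^{O(k)}$. Each player has at most $g=(1+1/\nu)^k$ grid beliefs. A polytope of splittings is given by at most $k$ equations in nonnegative variables, so each vertex has at most $k$ nonzero entries. The vertices can be listed by solving at most $(g(|A|+|B|))^k$ linear systems. All these quantities are within the stated bound. ∎

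**Corollary 13.** *As the constant $\lambda$ tends to $0$, the value $\mathrm{Val}_{\lambda,r}(M,\mu,s_0)$ converges. The limit is within $\epsilon$ of the mean-payoff value of $\hat M$ with reward $\hat r$.*

*Proof.* By Theorems 1 and 12, every limit point is within $\epsilon$ of this mean-payoff value, and $\epsilon$ is arbitrary. ∎

## 7 Parity Objectives

### 7.1 Reduction to Stopping Objectives

We first describe what Max can guarantee against all types of Min at once. Fix a state $s$, weights $\mu$, and a measurable payoff $f$ from runs to $[0,1]$. The *guarantee* of $\sigma$ is the vector
$$y_j(\sigma)=\inf_\tau\sum_{e:\ \jmath(e)=j}\mu_e\,\mathbb E^{\sigma,\tau}_{e,s}[f]\qquad(j\in J).$$
Let $Y$ be the set of vectors dominated by some guarantee. For $q\in\mathcal D(J)$, let $q\mu$ denote the weights $q_{\jmath(e)}\mu_e$.

**Lemma 14.** *A vector $y$ lies in the closure of $Y$ if and only if $q\cdot y\le\mathrm{Val}_f(M,q\mu,s)$ for all $q\in\mathcal D(J)$.*

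*Proof.* By Kuhn's theorem, an initial random choice between two strategies is equivalent to a strategy. So $Y$ is convex, and it is downward closed. The types of Min choose their strategies separately, so $\sup_{y\in Y}q\cdot y=\mathrm{Val}_f(M,q\mu,s)$. The claim follows by separation. ∎

Consider a parity objective with priorities $0,\dots,m$, and numbers $\lambda_0,\dots,\lambda_m\in(0,1]$. For $0\le l\le m+1$, define a payoff $f_l$ on runs as follows. At each visit to a state of priority $i<l$, a coin stops the play with probability $\lambda_i$, and Max then wins if and only if $i$ is even. If the play never stops, the parity condition decides. The payoff is the probability, over the coins, that Max wins. Thus $f_0$ is the parity objective, and $f_{m+1}$ is a stopping objective.

**Lemma 15.** *In every MEG, each $f_l$ is determined, and $\mathrm{Val}_{f_l}=\lim_{\lambda_l\to0}\mathrm{Val}_{f_{l+1}}$ for $l\le m$.*

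*Proof.* We use downward induction on $l$, starting from the determinacy of stopping objectives. We may assume that $l$ is even, since otherwise we exchange the players and complement the payoffs. In this proof, a *visit* means a visit to a state of priority $l$.

Write $f=f_l$. Write $f^\lambda$ for $f_{l+1}$ with $\lambda_l=\lambda$, and $v^\lambda(\mu,s)$ for its value. On every run, $f^\lambda\ge f$, and $f^\lambda$ is nondecreasing in $\lambda$. The functions $v^\lambda$ are homogeneous and $1$-Lipschitz in $\mu$. They therefore decrease to a limit $v$ as $\lambda\to0$, uniformly on priors. Since $f^\lambda$ is determined, the upper value of $f$ is at most $v$. It remains to show that, for any prior $\mu$, state $s$ and $\epsilon>0$, Max can guarantee $v(\mu,s)-4\epsilon$ for $f$.

For $N\ge1$, put $\epsilon_N=\epsilon2^{-N}$. Choose $t_N\in(0,\epsilon_N]$ such that $v^{t_N}(\mu',\cdot)\le v(\mu',\cdot)+\epsilon_N\|\mu'\|_1$ for all weights $\mu'$. Let $g_N$ be the payoff $f^{t_N}$ with the coins of the first $N-1$ visits removed. We construct strategies $\sigma_N$ that guarantee $v(\mu,s)-\epsilon-3\sum_{i<N}\epsilon_i$ for $g_N$. A strategy $\sigma_1$ exists because $v^{t_1}\ge v$.

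Given $\sigma_N$, remove from $g_N$ also the coin of the $N$-th visit. The resulting payoff $g'_N$ is at least $g_N-\epsilon_N$. It equals $g_{N+1}$ on runs with at most $N$ visits. After a history $h$ that ends with visit $N+1$, the payoffs $g_N'$ and $g_{N+1}$ are the same affine function, with slope in $[0,1]$, of $f^{t_N}$ and $f^{t_{N+1}}$ on the rest of the run.

For such a history $h$, let $\mu^h_e$ be the product of $\mu_e$, of the transition probabilities along $h$ in environment $e$, and of the probabilities that $\sigma_N^{\iota(e)}$ gives to the actions of Max in $h$. These weights do not depend on the strategy of Min. Let $\mu^h(j)$ be their sum over $\jmath(e)=j$.

Let $y$ be the guarantee of the continuation of $\sigma_N$ after $h$, for the weights $\mu^h$ and the payoff $f^{t_N}$. By the choice of $t_N$, and since $v^{t_{N+1}}\ge v$, the vector $(y_j-\epsilon_N\mu^h(j))_j$ satisfies the condition of Lemma 14 for $f^{t_{N+1}}$. So some strategy has guarantee at least $y_j-2\epsilon_N\mu^h(j)$ for $f^{t_{N+1}}$, for every $j$. (If $\mu^h(j)=0$, both sides are zero.) Obtain $\sigma_{N+1}$ from $\sigma_N$ by using this strategy after $h$, for every such $h$.

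Against a strategy $\tau$, the continuation for $(h,j)$ is weighted by the probability $\tau^j(h)$ of the actions of Min in $h$, and $\sum_{h,j}\tau^j(h)\mu^h(j)\le1$. Against $\sigma_N$, Min could follow $\tau$ up to $h$ and then hold each continuation arbitrarily close to $y_j$. Hence $\sigma_{N+1}$ guarantees for $g_{N+1}$ what $\sigma_N$ guarantees for $g'_N$, up to $2\epsilon_N$. This completes the construction.

Let $\sigma$ agree with $\sigma_N$ until the $N$-th visit, for every $N$. Let $\bar f_N$ be the variant of $f$ in which the play is stopped and won at the $N$-th visit. We have $\bar f_N\ge g_N$, and $\bar f_N$ does not depend on what follows this visit. So $\sigma$ guarantees $v(\mu,s)-4\epsilon$ for every $\bar f_N$.

Finally, $\bar f_N\to f$ on every run. This is clear if the run has finitely many visits. Otherwise, under $f$, almost surely either a coin stops the play or the least recurring priority is $l$. Then $f$ is the probability that no losing stop occurs, which is the limit of $\bar f_N$. By dominated convergence, $\sigma$ guarantees $v(\mu,s)-4\epsilon$ for $f$. ∎

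**Theorem 16.** *Let $\Phi$ be a parity objective on $M$. Give each state of $\hat M$ the priority of its label, and give $\bot$ priority $1$. Then $|\mathrm{Val}_\Phi(M,\mu,s_0)-\mathrm{Val}_\Phi(\hat M,\hat s_0)|\le\epsilon$.*

*Proof.* We may assume that $m\ge1$. The reward of the stopping objective $f_{m+1}$ depends only on the state. By Theorem 12, its values in $M$ and $\hat M$ differ by at most $\epsilon$, for all $\lambda_0,\dots,\lambda_m$. Let $\lambda_m,\dots,\lambda_0$ tend to $0$ in this order, and apply Lemma 15 to both games. ∎

### 7.2 Approximation Algorithms

We now combine the reduction with the algorithm of Theorem 2.

**Theorem 17.** *For MEGs with $k$ environments, the following can be done in deterministic time $(|M|/\epsilon\eta)^{\mathrm{poly}(k)}$:*

1. *computing within $\epsilon$ the value of a parity or stopping objective;*
2. *computing within $\epsilon$ the limit of the discounted values;*
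3. *solving the $\epsilon$-gap problem.*

*For fixed $k$, the time is polynomial in the input size and in $1/\epsilon$ if the transition probabilities are common to all environments or are written in unary.*

*Proof.* For items 1 and 2, construct $\hat M$ with precision $\epsilon/2$ and apply Theorem 2 with precision $\epsilon/2$. The answer is correct by Theorems 12 and 16 and Corollary 13.

For item 3, let
$$\Theta=\min_{\mu\in\mathcal D(E)}\big(\mathrm{Val}_\Phi(M,\mu,s_0)-\mu\cdot\alpha\big).$$
On a YES instance, $\Theta\ge0$. By Lemma 14 with all weights equal to $1$, Max can guarantee the vector $(\alpha_e+\Theta)_e$ up to any positive error. So $\Theta\le-\epsilon$ on a NO instance. The function being minimized is $2$-Lipschitz for $\|\cdot\|_1$. We can therefore compute $\Theta$ within $\epsilon/3$ by applying item 1 to a net of $(k/\epsilon)^{O(k)}$ priors. ∎

**Corollary 18.** *Let $G$ be a concurrent game with probabilities in binary, and let $T_1,\dots,T_k$ be sets of absorbing states. Consider the question whether one strategy of Max reaches each $T_e$ with probability at least $\alpha_e$, against all strategies of Min. Its $\epsilon$-gap version can be solved in time $(|G|/\epsilon)^{\mathrm{poly}(k)}$.*

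*Proof.* In environment $e$, send the states of $T_e$ to a new target, and the other states of $T_1\cup\dots\cup T_k$ to a new sink. Tell the environment to Min only. Then $\eta=1$, and Theorem 17 applies. ∎
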